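# Strong Duality for Gauge Programs: A Short Proof under the Projection Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund proved a strong duality theorem for the problem of minimizing a gauge function subject to finitely many linear inequalities in $R^n$. His hypothesis is that all linear images of the unit level set of the gauge, and of the polar of that set, are closed. His proof rests on an open separation theorem of Klee. This paper proves the whole theorem from one convex combination and the separation of a point from a closed convex set. Neither Klee's theorem nor any part of the theory of polyhedra, including Farkas' lemma, is assumed. The hypothesis on the polar set is used only to show that the dual attains a positive finite optimal value, and an example shows that it cannot be dropped there.

**Keywords:** Gauge function, duality, projection property, separation.

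## Introduction

A gauge is a convex, positively homogeneous function $f(\cdot):R^n\to[0,+\infty]$ that vanishes at the origin. Given a gauge $f(\cdot)$ with polar $f^\circ(\cdot)$, an $m\times n$ matrix $M$, and a vector $b\in R^m$, Freund [3] studied the pair of programs

$$
\begin{array}{lll}
P: & \text{minimize} & z=f(x)\\
& \text{subject to} & Mx\ge b,\\[6pt]
D: & \text{minimize} & v=f^\circ(M^T\lambda)\\
& \text{subject to} & b^T\lambda=1,\quad \lambda\ge 0.
\end{array}
$$

His main result [3, Theorem 2] assumes that the set $\{x\mid f(x)\le 1\}$ and its polar have closed images under every linear map. It concludes that the optimal values of $P$ and $D$ are reciprocal, that both are attained when they are positive and finite, and that if the constraints of one program are inconsistent, the other attains the value zero. No condition is placed on $M$ or $b$.

Friedlander, Macêdo and Pong [4] and Aravkin et al. [2] have since obtained gauge duality for more general constraints, from Fenchel duality and from perturbation theory. They assume relative interior conditions that link the objective to the constraints, and such conditions need not hold in Freund's setting. The work closest to that setting is the study of convex sets without asymptotes by Klee [6, 7] and by Martínez-Legaz, Noll and Sosa [8]. The proof in [3] takes its essential step from [7].

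This paper gives a short, direct proof of Freund's theorem. If all linear images of a convex set are closed, then the same is true after a ray is added to the set, and this can be seen from a single convex combination. Each slack variable of $P$, and each multiplier of $D$, adds one ray. Once the resulting sets are known to be closed, it remains only to separate a point from a closed convex set.

Section 1 records the two standard facts that we need. Section 2 proves the theorem, compares the proof with earlier arguments, and ends with an example.

## 1. Preliminaries

We write $R_+=[0,\infty)$, and adopt the conventions $\inf\emptyset=+\infty$, $1/0=+\infty$, and $1/{+\infty}=0$. For a gauge $f(\cdot)$, let

$$
C=\{x\mid f(x)\le 1\},\qquad C^\circ=\{y\mid y^Tx\le 1\text{ for all }x\in C\}.
$$

Both sets are convex and contain the origin. The polar of $f(\cdot)$ is

$$
f^\circ(y)=\inf\{v>0\mid y^Tx\le vf(x)\text{ for all }x\}.
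$$

For $v>0$, the condition in braces holds if and only if $y^Tx\le v$ on $C$, because $x/r\in C$ for every real $r>f(x)$. This gives:

**Remark 1.** $f^\circ(y)=\sup_{x\in C}y^Tx$. In particular, $f^\circ(\cdot)$ is a gauge. For $0<u<\infty$, homogeneity gives $uC=\{x\mid f(x)\le u\}$ and $uC^\circ=\{y\mid f^\circ(y)\le u\}$.

The only theorem that we use without proof is the following.

**Remark 2** (see Rockafellar [9], Section 11). If $S\subset R^m$ is nonempty, closed and convex, and $b\notin S$, then there is a vector $\lambda$ with $\sup_{w\in S}\lambda^Tw<\lambda^Tb$.

## 2. Strong Duality for Gauge Programs

We use the terminology of [3]. Let $z^*$ and $v^*$ be the infima of $P$ and $D$, so that both lie in $[0,+\infty]$. A vector is *feasible* for a program if it satisfies the linear constraints, and a program with no feasible vector is *infeasible*. A program is *strongly feasible* if its infimum is finite, and *essentially infeasible* otherwise.

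A convex set $K$ has the *projection property* if $AK$ is closed for every linear map $A$ into a Euclidean space. Every linear image of such a set again has the property, by composition of maps. The gauge $f(\cdot)$ satisfies the *projection qualification* if $C$ and $C^\circ$ both have the projection property.

**Lemma 1.** *If a convex set $K\subset R^d$ has the projection property, then so does $K+\{N\lambda\mid\lambda\ge0\}$, for any matrix $N$ with $d$ rows. In particular, this sum is closed.*

PROOF: The columns of $N$ can be added one at a time, so it suffices to treat the convex set $K+R_+c$ for a single vector $c$. Let $A$ be a linear map, and put $B=AK$ and $a=Ac$. We must show that $B+R_+a$ is closed.

The set $B$ is closed and convex. The set $B+Ra$ is also closed, because it is the inverse image of the closed set $QAK$ under the orthogonal projection $Q$ with kernel $Ra$.

Suppose that $y_k=x_k+t_ka\to y$, where $x_k\in B$ and $t_k\ge0$. Since $B+Ra$ is closed, $y=x-sa$ for some $x\in B$ and $s\in R$. If $s\le0$, then $y\in B+R_+a$. If $s>0$, then

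$$
\frac{s\,y_k+t_k\,y}{s+t_k}=\frac{s\,x_k+t_k\,x}{s+t_k}\in B. \tag{1}
$$

The left side lies on the segment from $y_k$ to $y$, and so converges to $y$. Hence $y\in B\subset B+R_+a$. ∎

**Lemma 2.** *Let $K\subset R^n$ be a convex set that contains the origin and has the projection property. Then $K$ contains no feasible vector of $P$ if and only if some feasible vector $\lambda$ of $D$ satisfies $\sup_{x\in K}\lambda^TMx<1$.*

PROOF: If $x$ and $\lambda$ are feasible, then $\lambda^TMx\ge\lambda^Tb=1$. This proves the "if" part.

Conversely, suppose that $K$ contains no feasible vector. Then $b$ lies outside the convex set $S=MK-R^m_+$, which is closed by Lemma 1. Choose $\lambda$ as in Remark 2. Because $S$ contains $-R^m_+$, we have $\lambda\ge0$ and $\lambda^Tb>0$. Scale $\lambda$ so that $\lambda^Tb=1$. The required inequality follows, since $MK\subset S$. ∎

Under the projection qualification, assertions (i)–(iii) below are those of Theorem 2 of [3].

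**Theorem 1.** *Let $f(\cdot)$ be a gauge for which $C$ has the projection property. Then $z^*=1/v^*$, and:*

*(i) If both programs are strongly feasible, then $z^*v^*=1$ and $P$ attains its optimal value. If $C^\circ$ also has the projection property, then $D$ attains its optimal value as well.*

*(ii) $z^*=+\infty$ if and only if $v^*=0$. If $P$ is infeasible, then some feasible $\lambda^*$ attains $v^*=0$.*

*(iii) $v^*=+\infty$ if and only if $z^*=0$. If $D$ is infeasible, then some feasible $x^*$ attains $z^*=0$.*

PROOF: Let $0<u<\infty$, and apply Lemma 2 to $K=uC$. By Remark 1, the supremum in that lemma is $uf^\circ(M^T\lambda)$. This is at least $1$ for every feasible $\lambda$ precisely when $v^*\ge 1/u$. Therefore

$$
P\text{ has a feasible }x\text{ with }f(x)\le u\quad\Longleftrightarrow\quad u\ge 1/v^*. \tag{2}
$$

Taking the infimum of the numbers $u$ that satisfy each side, we obtain $z^*=1/v^*$. This includes the equivalences in (ii) and (iii).

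(i) Both values are finite, so both are positive and $z^*v^*=1$. Setting $u=z^*$ in (2) gives an optimal solution of $P$.

Now let $C^\circ$ have the projection property. Lemma 1, applied to $(v^*C^\circ)\times\{0\}$, shows that

$$
T=\{(y-M^T\lambda,\ b^T\lambda)\mid y\in v^*C^\circ,\ \lambda\ge0\}
$$

is closed. For $0<t<1$, there is a feasible $\bar\lambda$ with $f^\circ(M^T\bar\lambda)\le v^*/t$. The choice $\lambda=t\bar\lambda$, $y=M^T\lambda$ shows that $(0,t)\in T$. Hence $(0,1)\in T$. That is, some $\lambda^*\ge0$ satisfies $b^T\lambda^*=1$ and $M^T\lambda^*\in v^*C^\circ$, and so is optimal for $D$.

(ii) If $P$ is infeasible, apply Lemma 2 to $K=R^n$, whose linear images are subspaces and hence closed. We obtain a feasible $\lambda^*$ for which the linear function $x\mapsto(\lambda^*)^TMx$ is bounded above on $R^n$. Thus $M^T\lambda^*=0$, and the objective value of $\lambda^*$ is $0$.

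(iii) If $D$ is infeasible, then $b\le0$, for if $b_i>0$, the $i$th unit vector divided by $b_i$ would be feasible. Thus $x^*=0$ is feasible for $P$, and its objective value is $0$. ∎

The proof in [3] separates two possibly unbounded sets, $uC$ and $\{x\mid Mx\ge b\}$, by a hyperplane that misses the first. For this it uses one of Klee's maximal separation theorems [7], together with the fact that a polyhedron has no asymptote. It then uses linear programming duality to convert the hyperplane into multipliers, a theorem of the alternative for the infeasible case, and a parallel argument for the dual half of the theorem. In the proof above, the separation takes place in $R^m$, where one of the two sets is the point $b$ and the normal vector is already the multiplier. The equivalence (2) covers zero, finite and infinite optimal values together, and dual attainment needs no further separation.

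Several ingredients come from earlier work. The statement of Lemma 1 can be deduced from Klee's theorem on intersections of convex sets without asymptotes [6, Theorem 4]. That theorem implies that Cartesian products preserve the projection property [8, Theorem 1 and Corollary 2], and one can take a polyhedral cone as a factor and pass to a linear image. The link between the closedness of $B+Ra$ and of $QB$ is standard; see [8, Proposition 7]. Lemma 2 follows the classical geometric route to Farkas' lemma, namely closedness followed by separation; see Kager [5]. The closedness of a set such as $T$ is a familiar criterion for dual attainment in conic programming; see [1]. The contribution here is the direct argument (1), which replaces both the theory of asymptotes and the theory of polyhedra, and the resulting proof of the theorem.

Finally, the hypothesis on $C^\circ$ in (i) cannot be omitted. Let $C\subset R^2$ be the convex hull of the origin and the closed disk of radius $1$ centered at $(1,1)$, and let $f(x)=\inf\{u>0\mid x\in uC\}$. The set $C$ is compact, so it has the projection property. By Remark 1,

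$$
f^\circ(y)=\max\{0,\ y_1+y_2+\|y\|_2\}.
$$

Take

$$
M=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix}.
$$

The feasible vectors of $D$ are $\lambda=(1,s)$ with $s\ge0$, and their objective values are $1-s+\sqrt{1+s^2}$. These values exceed $1$, and tend to $1$ as $s\to\infty$. Thus $v^*=1$, and $z^*=1$ by Theorem 1. The primal value is attained at $x=(1,0)$, but $D$ has no optimal solution.
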